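\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{example}{Example}[section]
\newtheorem*{literature*}{Related literature}

\begin{document}

\title{Selection Efficiency and Societal Cost in Contests with a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal must award exactly $m$ prizes to $n$ agents with i.i.d.\ private abilities, and weighs the ability of the winners against the effort wasted in competing. Yan (2024) solved this problem for two effort levels, symmetric rules, and the principal's preferred symmetric equilibrium. We allow arbitrary rules and equilibria, and finitely many effort levels with continuous incremental costs that fall with ability. Every equilibrium satisfies two budget constraints, one on acceptances and one on rejections. Conversely, suppose that a cut-off profile requires effort to raise no agent's winning probability by more than $1-\delta$, and leaves slack $5/\delta$ in both budgets. Then it is the unique outcome of iterated strict dominance under an explicit rule. The slack is independent of $n$ and $m$, and the constant $5$ cannot be lowered below $1/\pi$. For fixed $m/n$, such rules are asymptotically optimal among all rules and equilibria, with loss $O(1/n)$ if maximal effort costs every type less than a prize is worth. They can beat the best symmetric equilibrium by an arbitrarily large factor. For two effort levels and all $n$ and $m$, we also determine which cut-offs can be made the only symmetric equilibrium of a symmetric rule, a question that Yan left open for $m\ge2$.

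\medskip
{\bf Keywords:} selective contest, selection efficiency, effort cost, unique implementation, iterated dominance
\end{abstract}

\section{Introduction}

An admissions office learns about applicants by rewarding costly preparation. When the preparation teaches them little, better selection is paid for with wasted effort, and the office may want to dilute competition with a lottery. Its freedom to do so is limited by the need to fill a fixed number of seats. The quota makes the return to each applicant's effort depend on the effort of the others. A rule designed for moderate competition may therefore have another equilibrium, in which nobody prepares or nearly everybody does.

\citet{yan} studies this trade-off with $n$ agents, $m$ prizes and a choice between high and low effort. That paper shows that selection efficiency and societal cost depend only on the equilibrium cut-off, finds the feasible cut-offs, and optimizes over them. The solution rests on three restrictions. Effort is binary. Rules and equilibria are symmetric. Finally, with two or more prizes, the principal is allowed to pick the equilibrium, and whether she can make it unique is left open.

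This paper removes the three restrictions together. We attach three numbers to a cut-off strategy $s$. The \emph{stake} $r(s)$ is the increase in winning probability needed to induce it. The stake splits as $r(s)=A(s)+R(s)$, where $A(s)$ and $R(s)$ are lower bounds on the probabilities with which an agent playing $s$ is accepted and rejected. Every equilibrium $(s^1,\dots,s^n)$ of every rule satisfies
\[
\max_i r(s^i)\le1,\qquad \sum_i A(s^i)\le m,\qquad \sum_i R(s^i)\le n-m .
\]
Our main result, Theorem~\ref{thm:feasible}, is a near converse with a stronger solution concept. If, for some $\delta\in(0,1)$,
\[
\max_i r(s^i)\le1-\delta,\qquad \sum_i A(s^i)\le m-\frac5\delta,\qquad \sum_i R(s^i)\le n-m-\frac5\delta ,
\]
then the profile is the only one that survives iterated strict dominance under an explicit rule. The rule uses no messages or transfers, and it awards exactly $m$ prizes at every action profile. The slack $5/\delta$ does not depend on the size of the contest, the number of effort levels or the type distribution.

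This leads to the optimal contest (Theorem~\ref{thm:optimal}). A one-dimensional concavification bounds the payoff of all rules and equilibria. As $n$ grows with $m/n$ fixed, the bound is approached by a dominance-solvable contest with at most two competitive tracks and a lottery pool. The loss is $O(1/n)$ when the optimal stakes are below one. Under Lipschitz conditions it is $O(n^{-1/2})$ whatever the stakes, and in the worst case no rule approaches the bound faster. If the principal's favorite cut-off leaves enough slack, our contest is exactly optimal at finite $n$. Symmetry is a real restriction: within Yan's parametric family, our contest can beat the symmetric optimum by an arbitrarily large factor.

These guarantees are informative when both $m$ and $n-m$ are large relative to $1/\delta$. Our remaining result is exact for all $n$ and $m$, and stays within Yan's setting of binary effort, symmetric rules and symmetric equilibria. Theorem~\ref{thm:symmetric} shows that a feasible cut-off cannot always be made unique, and gives a one-parameter family of rules that makes it unique whenever any symmetric rule does.

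\begin{literature*}
The closest work is \citet{yan}, from which we take the model and the two performance measures. The trade-off between allocation and wasteful signaling also appears in \citet{hr} and \citet{condorelli}. \citet{liqiu} solve a model with continuous signals and linear costs of misrepresentation, in which a symmetric mechanism is optimal. \citet{bolge} designs contests for a continuum of agents. We study a finite population and ask for uniqueness among all equilibria. \citet{bns} showed for auctions that asymmetric rules can help when actions are few.

At a fixed $n$, whether a profile is an equilibrium of some rule can be decided with the reduced-form inequalities of \citet{border} and \citet{ckm}. Those inequalities do not control the other equilibria of the rule. Obtaining uniqueness by ranking agents is the divide-and-conquer idea of \citet{segal} and \citet{winter}. \citet{kdc} apply it to enforcement with limited capacity, which is the nearest analogue of our ordering of applicants. Splitting identical agents into groups by concavification appears in \citet{ept}.

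Our main tool comes from \citet{alaei}, who relaxes a supply constraint to hold in expectation and then restores it with an online ``magician.'' The gate in Lemma~\ref{lem:gate} and its analysis are his. Combining such schemes by requiring the approval of each is familiar from \citet{fsz}. Our problem adds two difficulties. All prizes must be awarded, so rejections are scarce as well as acceptances. Effort is also sunk simultaneously, so each agent must face exactly the intended incentive, whatever later agents do. We meet both requirements with a slack that does not grow with $n$. The proof of Theorem~\ref{thm:symmetric} adapts the argument of \citet{kr} for uniformly most powerful tests.
\end{literature*}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:cutoff} reduces equilibria to cut-offs. Section~\ref{sec:feasible} contains the two implementation theorems. Section~\ref{sec:optimal} treats the optimal contest, Section~\ref{sec:comparative} works through a parametric case, and Section~\ref{sec:conclusion} closes with open questions. Longer proofs are in the appendix.

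\section{Model}\label{sec:model}

\subsection{The Contest}

There are $n$ risk-neutral agents and $m$ identical prizes, each worth $1$, where $0<m<n$. Write $\rho=m/n$. Agent $i$ privately observes a type $\theta_i\in[0,1]$, and lower types are abler. Types are independent, with common distribution function $F$ and mean $\mu$. The agents simultaneously choose observable effort levels $a_i\in\{0,1,\dots,K\}$. The step from level $k-1$ to level $k$ costs $c_k(\theta_i)$, and level $0$ is free.

\begin{assumption}\label{ass:regular}
$F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$. Each $c_k$ is continuous, nonnegative and strictly increasing.
\end{assumption}

The principal commits to a \emph{rule} $q$, where $q_i(a)$ is the probability that agent $i$ is selected at the action profile $a$.

\begin{assumption}\label{ass:quota}
For every $a$, we have $q(a)\in[0,1]^n$ and $\sum_i q_i(a)=m$.
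\end{assumption}

Both assumptions are maintained throughout. Agent $i$ receives $q_i(a)-\sum_{k\le a_i}c_k(\theta_i)$. An \emph{equilibrium} is a Bayesian Nash equilibrium, possibly mixed or asymmetric. We identify strategies that agree for almost every type. \citet{yan} considers $K=1$, in which case we write $c=c_1$, and requires $q$ to be \emph{symmetric}, that is, invariant under relabeling the agents.

\subsection{Principal's Problem}

Following \citet{yan}, \emph{selection efficiency} and \emph{societal cost} are
\[
\eta=1-\frac1{m\mu}\E\Big[\sum_i\theta_i q_i(a)\Big],\qquad
C=\frac1n\E\Big[\sum_i\sum_{k\le a_i}c_k(\theta_i)\Big].
\]
The principal's payoff is $\eta-\lambda C$, where $\lambda>0$. We distinguish behavior that she can sustain from behavior that she can guarantee.

\begin{definition}[Implementation]
A pure strategy profile is \emph{feasible} if it is an equilibrium of some rule. It is \emph{dominance implementable} if some rule has the following property for every $i$. When agents $1,\dots,i-1$ follow the profile, the action prescribed to agent $i$ is her unique best response for all but finitely many types, whatever strategies agents $i+1,\dots,n$ use.
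\end{definition}

Under such a rule, $n$ rounds of deleting strictly dominated actions, type by type, leave only the prescribed profile. In particular, it is the unique equilibrium.

\section{The Cut-off Property}\label{sec:cutoff}

Let $\Sigma=\{s\in[0,1]^K:s_1\ge\dots\ge s_K\}$. A \emph{cut-off vector} $s\in\Sigma$ stands for the strategy $a_s(\theta)=|\{k:\theta<s_k\}|$. The zero vector means that no type exerts effort. For each effort level $a$, define the reward
\[
y_a(s)=\sum_{k\le a}c_k(s_k)\one[s_k>0],
\]
and put
\[
r(s)=y_K(s),\qquad A(s)=\E\big[y_{a_s(\theta)}(s)\big]=\sum_{k}c_k(s_k)F(s_k),\qquad R(s)=r(s)-A(s).
\]
All three are nonnegative. The function $A$ is continuous, and $r$ and $R$ are lower semicontinuous.

\begin{lemma}\label{lem:cutoff}
Suppose an agent is selected with probability $Q_a\in[0,1]$ if she chooses level $a$.
\begin{enumerate}[label=(\roman*)]
\item If $Q_a-y_a(s)$ does not depend on $a$, then $a_s(\theta)$ is the unique best response of every type $\theta\notin\{s_1,\dots,s_K\}$.
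\item For any $Q$, there are $s\in\Sigma$ and $x\in[0,1-r(s)]$ such that, for almost every $\theta$, the unique best response is $a_s(\theta)$ and $Q_{a_s(\theta)}=x+y_{a_s(\theta)}(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The net gain from step $k$ is $c_k(s_k)\one[s_k>0]-c_k(\theta)$. It is positive for $\theta<s_k$ and negative for $\theta>s_k$. So the first $a_s(\theta)$ steps are strictly profitable, and the others are strictly unprofitable.

(ii) The advantage of a higher level over a lower one is strictly decreasing in $\theta$. Outside a finite set of types, the best response is therefore unique and nonincreasing, and it equals $a_s$ for some $s\in\Sigma$. Let $a^0<\dots<a^J$ be the levels used with positive probability. Then $s_k=1$ for $k\le a^0$ and $s_k=0$ for $k>a^J$. The cut-offs $s_k$ with $a^{j-1}<k\le a^j$ all equal one interior type, who by continuity is indifferent between $a^{j-1}$ and $a^j$. Hence $x=Q_{a^j}-y_{a^j}(s)$ does not depend on $j$. By continuity again, type $1$ weakly prefers $a^0$ to $0$, so $x\ge Q_0\ge0$. Finally, $x+r(s)=Q_{a^J}\le1$.
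\end{proof}

Every equilibrium is thus a profile $(s^1,\dots,s^n)\in\Sigma^n$. The next statement extends Theorem~1 of \citet{yan}.

\begin{proposition}\label{prop:payoff}
In any equilibrium of any rule, $C=\frac1n\sum_iC(s^i)$ and $\eta=\frac1n\sum_i\eta(s^i)$, where
\[
C(s)=\sum_k\int_0^{s_k}c_k(\theta)\,\D F(\theta),\qquad
\eta(s)=\frac1{\rho\mu}\sum_k c_k(s_k)\int_0^{s_k}(\mu-\theta)\,\D F(\theta).
\]
\end{proposition}

\begin{proof}
Agent $i$ pays for step $k$ exactly when $\theta_i<s^i_k$, which gives $C$. By Assumption~\ref{ass:quota}, $\eta=\frac1{m\mu}\sum_i\E[(\mu-\theta_i)q_i]$. By Lemma~\ref{lem:cutoff}(ii), $\E[q_i\mid\theta_i]=x_i+\sum_kc_k(s^i_k)\one[\theta_i<s^i_k]$ for some constant $x_i$. The constant drops out because $\E[\mu-\theta_i]=0$.
\end{proof}

The principal's payoff is therefore $\frac1n\sum_iu(s^i)$, where $u(s)=\eta(s)-\lambda C(s)$. The function $u$ is continuous, and $u(0)=0$.

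\section{Feasible Set of Equilibrium Cut-offs}\label{sec:feasible}

\subsection{Arbitrary Rules}

Our main theorem bounds the feasible profiles from outside and the dominance implementable profiles from inside.

\begin{theorem}\label{thm:feasible}
Let $(s^1,\dots,s^n)\in\Sigma^n$.
\begin{enumerate}[label=(\roman*)]
\item If the profile is feasible, then
\begin{equation}\label{eq:necessary}
\max_i r(s^i)\le1,\qquad\sum_iA(s^i)\le m,\qquad\sum_iR(s^i)\le n-m.
\end{equation}
\item The profile is dominance implementable if, for some $\delta\in(0,1)$,
\begin{equation}\label{eq:sufficient}
\max_i r(s^i)\le1-\delta,\quad\sum_iA(s^i)\le m-\frac5\delta,\quad\sum_iR(s^i)\le n-m-\frac5\delta.
\end{equation}
\item If $5$ is replaced by a constant below $1/\pi$, then \eqref{eq:sufficient} does not even imply feasibility in general. A counterexample has $K=1$ and a common cut-off.
\end{enumerate}
\end{theorem}

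\begin{proof}[Proof sketch]
For (ii), the principal goes through the agents in order after all efforts are sunk. She either \emph{examines} an agent or sends her to a pool without looking at her effort. An examined agent $i$ is accepted with probability $y_{a_i}(s^i)/r(s^i)$ and is otherwise rejected. The remaining prizes are drawn by lot within the pool. Agent $i$'s incentives then depend only on her probability of being examined, which depends only on earlier agents.

That probability must equal $r(s^i)$ when earlier agents comply. Moreover, no action profile may lead to more than $m$ acceptances or more than $n-m$ rejections. We use two gates, one for each budget, and examine an agent only if both are open. The gates may be closed with total probability $\delta$, and a suitable division of this probability keeps both budgets. Appendix~\ref{app:feasible} gives the full proof.
\end{proof}

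A consequence is that equilibrium selection matters for only a few agents.

\begin{corollary}\label{cor:reset}
Take any equilibrium of any rule in which all stakes are at most $1-\delta$, with $\delta\in(0,1)$. It becomes dominance implementable after the cut-offs of at most $\lceil5/(\delta\rho)\rceil+\lceil5/(\delta(1-\rho))\rceil$ suitably chosen agents are reset to zero.
\end{corollary}

\begin{proof}
If this number is at least $n$, reset everyone and use a pure lottery. Otherwise reset the $j=\lceil5/(\delta\rho)\rceil$ agents with the largest $A(s^i)$. By \eqref{eq:necessary}, the remaining sum is at most $(1-j/n)m\le m-5/\delta$. Do likewise for $R$, and apply Theorem~\ref{thm:feasible}(ii).
\end{proof}

If $\sum_kc_k(1)<1$, then $\delta=1-\sum_kc_k(1)$ works for all profiles. For fixed $\rho$, every feasible pair $(C,\eta)$ is then within $O(1/n)$ of a dominance implementable pair.

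The rule treats identical agents differently. The principal can restore equal treatment ex ante by assigning the labels $1,\dots,n$ in a public lottery before efforts are chosen.

\subsection{Symmetric Rules}\label{sec:symmetric}

In this subsection $K=1$, and rules and equilibria are symmetric. As \citet{yan} observes, a symmetric rule is a vector $v=(v_1,\dots,v_{n-1})$, where $v_k$ is the expected number of prizes given to high-effort agents when there are $k$ of them. The admissible vectors are those with
\[
\underline v_k:=\max\{0,k-(n-m)\}\le v_k\le\min\{k,m\}=:\bar v_k .
\]
Here $\bar v$ is the standard contest, and $\underline v$ is the reversed contest, which favors low effort.

Let $D_v(p)$ be the gain in winning probability from high effort when each rival exerts it with probability $p$. Put $\phi(s,v)=D_v(F(s))-c(s)$. The set $\cE(v)$ of symmetric equilibrium cut-offs consists of the zeros of $\phi(\cdot,v)$, together with $0$ if $\phi(0,v)\le0$ and $1$ if $\phi(1,v)\ge0$. It is nonempty and closed. Yan's feasible set is $\cS=\bigcup_v\cE(v)$.

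\begin{definition}[Switching contests]
For $t\in[0,n-1]$, the \emph{switching contest} $v(t)$ is given by
\[
v_k(t)=\underline v_k+(\bar v_k-\underline v_k)\min\{1,\max\{0,t-k+1\}\}.
\]
\end{definition}

This rule runs the standard contest when fewer than $\lceil t\rceil$ agents exert high effort and the reversed contest when more do. At exactly $\lceil t\rceil$ it mixes the two.

\begin{theorem}\label{thm:symmetric}
Let $K=1$ and $0<m<n$. For each $s\in\cS\cap(0,1)$ there is exactly one $t(s)$ with $s\in\cE(v(t(s)))$. Set $t(0)=0$ and $t(1)=n-1$, and write $v^s=v(t(s))$. The following hold for every $s\in\cS$.
\begin{enumerate}[label=(\roman*)]
\item If $s\in\cE(v)$, then $s\in\cE(v^s)\subseteq[\min\cE(v),\max\cE(v)]$.
\item Some symmetric rule has $s$ as its only symmetric equilibrium if and only if $v^s$ does. This happens if and only if
\begin{equation}\label{eq:sign}
(s-s')\,\phi(s',v^s)>0\quad\text{for all }s'\in[0,1]\setminus\{s\}.
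\end{equation}
\item Condition \eqref{eq:sign} holds if $c(s)\le1-\rho$. It fails if $[0,s]\not\subseteq\cS$, and it fails if $s>0$ and $c(0)\ge1-\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:symmetric}.
\end{proof}

Thus the general answer to Yan's uniqueness question is negative. In that paper's example, $n=3$, $m=2$, $F(\theta)=\theta^4$ and $c(\theta)=\theta/2+1/9$, and $\cS$ is approximately $[0,0.48]\cup[0.92,1]$. By (iii), no cut-off in the second interval can be made unique by a symmetric rule.

When $m=1$, formula \eqref{eq:standard} in the appendix gives $D_{\bar v}\le1-\rho$. Part (iii) then covers all of $\cS$ and recovers Yan's uniqueness result for one prize. When $m\ge2$, the same formula gives $D_{\bar v}(p)>1-\rho$ for small $p>0$. A cost function with values just above $1-\rho$ then has positive feasible cut-offs, none of which can be made unique. So the bound $1-\rho$ in (iii) cannot be raised.

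This obstruction is due to symmetry. By Theorem~\ref{thm:feasible}, any common cut-off with $A(s)<\rho$ and $R(s)<1-\rho$ is dominance implementable for large $n$, even if $c(0)\ge1-\rho$.

\begin{corollary}
Let $K=1$ and let $u$ be quasiconcave. For every symmetric rule, there is a switching contest whose worst symmetric equilibrium is at least as good for the principal as the worst symmetric equilibrium of that rule.
\end{corollary}

\begin{proof}
Pick $s\in\cE(v)$. On $[\min\cE(v),\max\cE(v)]$, the function $u$ is smallest at an endpoint. This interval contains $\cE(v^s)$.
\end{proof}

\section{Optimal Contest}\label{sec:optimal}

We return to general $K$ and arbitrary rules. Let $W$ be the supremum of the principal's payoff over feasible profiles, and let $W^D$ be the supremum over dominance implementable profiles. Theorem~\ref{thm:feasible} suggests a benchmark. For $\delta\in[0,1)$, let $\Sigma_\delta=\{s\in\Sigma:r(s)\le1-\delta\}$ and
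\begin{equation}\label{eq:program}
V_\delta=\sup_\nu\Big\{\int u\,\D\nu\ :\ \int A\,\D\nu\le\rho,\ \int R\,\D\nu\le1-\rho\Big\},
\end{equation}
where $\nu$ ranges over finitely supported distributions on $\Sigma_\delta$. The value $V_\delta$ is nonnegative, and it depends on $n$ and $m$ only through $\rho$. For $P\in[0,1]$, define
\[
H_\delta(P)=\max\{u(s):s\in\Sigma_\delta,\ A(s)\le P\le1-R(s)\}.
\]

\begin{lemma}\label{lem:cav}
$V_\delta$ equals the concavification of $H_\delta$ evaluated at $\rho$. It is attained by a distribution with at most two points in its support.
\end{lemma}

\begin{proof}
The set $\mathcal Z=\{(P,u(s)):s\in\Sigma_\delta,\ A(s)\le P\le1-R(s)\}$ is compact, by the continuity of $u$ and $A$ and the lower semicontinuity of $r$ and $R$. On $\Sigma_\delta$ we have $A\le1-R$. Hence $\nu$ satisfies the constraints in \eqref{eq:program} if and only if one can choose $P(s)\in[A(s),1-R(s)]$ with $\int P\,\D\nu=\rho$. So $(\rho,V_\delta)$ is the highest point of the convex hull of $\mathcal Z$ with first coordinate $\rho$. This point lies on a supporting line of the hull, and is therefore a convex combination of at most two points of $\mathcal Z$.
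\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\ell=\min\{m,n-m\}$.
\begin{enumerate}[label=(\roman*)]
\item For every $\delta\in(0,1)$,
\[
\Big(1-\frac7{\delta\ell}\Big)V_\delta\le W^D\le W\le V_0 .
\]
The lower bound is reached by a profile with at most two distinct nonzero cut-off vectors.
\item Suppose that $s^\star$ maximizes $u$ on $\Sigma_0$ and that
\[
n\,(1-r(s^\star))\min\{\rho-A(s^\star),\,1-\rho-R(s^\star)\}\ge5 .
\]
Then $(s^\star,\dots,s^\star)$ is dominance implementable, and $W^D=W=u(s^\star)$.
\item Fix $F$, the costs, $\lambda$ and $\rho$, and let $n\to\infty$ with $\rho n$ an integer. Then $V_0-W^D\to0$. The difference is $O(1/n)$ if $V_\delta=V_0$ for some $\delta>0$, which holds when $\sum_kc_k(1)<1$. It is $O(n^{-1/2})$ if $F$, each $c_k$ and each $c_k^{-1}$ are Lipschitz.
\item There is an instance with $K=1$ that satisfies these Lipschitz conditions and has $\liminf_n\sqrt n\,(V_0-W)>0$.
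\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

The contest in (i) divides the agents in advance into at most two competitive tracks and a group that is never examined. Concavification plays a different role here than in \citet{yan}. There it locates the best point on a curve of cost--efficiency pairs. Here the mixture is carried out across agents, and it can raise the payoff above every symmetric outcome.

\section{Comparative Statics}\label{sec:comparative}

Let $K=1$, $F(\theta)=\theta$, $c(\theta)=\theta$ and $0<\lambda<2$. This is the power specification of \citet{yan} with the parameters of $F$ and $c$ equal to one. We have
\[
r(s)=s,\qquad A(s)=s^2,\qquad R(s)=s(1-s),\qquad u(s)=s^2\Big(\frac{1-s}\rho-\frac\lambda2\Big).
\]

\begin{proposition}\label{prop:example}
Let $s^\dagger=1-\sqrt{\lambda\rho/2}$, and suppose $1-\rho\le\min\{R(s^\dagger),\lambda\rho/4\}$. Then
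\[
V_0=\frac{1-\rho}\rho\,(s^\dagger)^2 .
\]
This value is attained by putting weight $(1-\rho)/R(s^\dagger)$ on $s^\dagger$ and the rest on $0$. For every $n$, an equilibrium with a common cut-off yields at most $4(1-\rho)^2/\rho$.
\end{proposition}

\begin{proof}
Expanding both sides shows that $\rho\,u(s)=(s^\dagger)^2R(s)-s(s-s^\dagger)^2$. The rejection budget then bounds $V_0$ by the stated value, and the stated distribution attains it. That distribution meets the acceptance budget because $1-\rho\le R(s^\dagger)\le1-s^\dagger$, so that $(1-\rho)s^\dagger/(1-s^\dagger)\le s^\dagger\le\rho$.

By \eqref{eq:necessary}, a common cut-off satisfies $s(1-s)\le1-\rho$. If $s\le1/2$, then $s\le2(1-\rho)$ and $u(s)\le4(1-\rho)^2/\rho$. If $s>1/2$, then $1-s\le2(1-\rho)\le\lambda\rho/2$ and $u(s)\le0$.
\end{proof}

The hypothesis holds for all $\rho$ close to $1$. In that range, $s^\dagger$ falls as $\lambda$ or $\rho$ rises, but it tends to the positive limit $1-\sqrt{\lambda/2}$ as $\rho\to1$. When rejections become scarce, a symmetric contest must weaken everyone's incentives. The optimal design keeps incentives strong and offers them to fewer agents. By Theorem~\ref{thm:optimal}(iii), the ratio of $W^D$ to the best symmetric payoff is asymptotically at least $(s^\dagger)^2/(4(1-\rho))$ as $n\to\infty$. This bound tends to infinity as $\rho\to1$.

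\begin{example}
Let $n=1000$, $m=900$ and $\lambda=1$. A common cut-off must satisfy $s\le0.1128$ or $s\ge0.887$, so it yields less than $0.0062$. Instead, give $416$ agents the cut-off $1/3$ and the others the cut-off $0$. Condition \eqref{eq:sufficient} holds with $\delta=2/3$. The resulting contest has a unique equilibrium, with payoff above $0.0111$. No equilibrium of any rule yields more than $V_0<0.0121$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

A selective contest draws on a budget of acceptances and a budget of rejections. When stakes are bounded away from one, these budgets describe the feasible behavior up to a slack that does not grow with the contest. The same slack suffices for dominance solvability. Dominance-solvable rules are therefore asymptotically optimal in large contests with a fixed share of winners. Symmetric rules can lose most of the available payoff, and they cannot always make the intended equilibrium unique.

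Some questions remain. We have not found the exact optimum over all rules at finite $n$ when a budget binds. The best constant in Theorem~\ref{thm:feasible} is only located between $1/\pi$ and $5$. Our rule also requires the principal to know the type distribution and the costs, and it would be useful to learn how much of this knowledge is needed.

\clearpage
\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:feasible}}\label{app:feasible}

A \emph{gate} operates over steps $1,\dots,n$ and keeps a counter, starting from $Z_0=0$. At step $i$ it has a fixed integer threshold $h_i$. It is open if $Z_{i-1}<h_i$ and closed if $Z_{i-1}>h_i$. If $Z_{i-1}=h_i$, an independent coin with a fixed bias decides. A \emph{hit} may then occur. The counter rises by one if the gate is open and there is a hit, and otherwise it stays the same.

The following lemma is the conservative magician of \citet{alaei}. We include the argument in order to have the bound in additive form.

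\begin{lemma}[Alaei]\label{lem:gate}
For any $\gamma\in(0,1)$ and $p_1,\dots,p_n\in[0,1]$, there is a gate with two properties.
\begin{enumerate}[label=(\alph*)]
\item If hits occur independently with probabilities $p_i$, the gate is open at each step with probability exactly $\gamma$.
\item For every sequence of hits and coins, $Z_n\le\gamma\sum_ip_i+1/(1-\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the gate recursively under the law in (a). Let $G_i(z)=\Pr(Z_{i-1}\le z)$ and $h_i=\min\{z\in\mathbb Z:G_i(z)\ge\gamma\}$. Choose the bias at step $i$ so that the gate is open with probability $\gamma$. This gives (a).

The counter never falls, so $h_i$ is nondecreasing. By induction, $Z_i\le h_i+1$ for every sequence of hits and coins. In particular, $G_{i+1}(h_i+1)=1$ and $h_{i+1}\le h_i+1$. We claim that
\begin{equation}\label{eq:geometric}
G_i(z-1)\le\gamma\,G_i(z)\quad\text{for all integers }z\le h_i .
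\end{equation}
For $i=1$ we have $h_1=0$, and the left side is zero. For the inductive step, note that
\[
G_{i+1}(z)\ge(1-p_i)G_i(z)+p_iG_i(z-1),
\]
with equality when $z<h_i$. For $z\le h_i$, the equality at $z-1$, the inductive hypothesis and the inequality at $z$ give $G_{i+1}(z-1)\le\gamma G_{i+1}(z)$. The remaining case is $z=h_{i+1}=h_i+1$, where $G_{i+1}(z-1)<\gamma=\gamma G_{i+1}(z)$. This proves \eqref{eq:geometric}.

It follows that $G_n(h_n-j)\le\gamma^j$ for $j\ge1$. Therefore
\[
h_n-\E Z_{n-1}\le\sum_{j\ge1}G_n(h_n-j)\le\frac\gamma{1-\gamma}.
\]
Since $\E Z_{n-1}=\gamma\sum_{i<n}p_i$ and $Z_n\le h_n+1$ always, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feasible}]
Write $r_i$, $A_i$ and $R_i$ for the values at $s^i$.

\medskip\noindent{\bf Part (i).}
By Lemma~\ref{lem:cutoff}(ii), $r_i\le1$, and agent $i$ is selected with ex ante probability $x_i+A_i\in[A_i,1-R_i]$. These probabilities sum to $m$, which gives \eqref{eq:necessary}.

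\medskip\noindent{\bf Part (ii).}
Put $\bar r=1-\delta$ and
\[
X=\frac1{\bar r}\sum_iA_i,\quad Y=\frac1{\bar r}\sum_iR_i,\quad
\sigma_A=m-\sum_iA_i,\quad\sigma_R=n-m-\sum_iR_i .
\]
Then $\sigma_A,\sigma_R\ge5/\delta$ and $X+Y\le n$. Also,
\begin{equation}\label{eq:total}
\sigma_A+\sigma_R=n-\sum_ir_i\ge\delta n\ge\delta(X+Y).
\end{equation}

\emph{Step 1: dividing $\delta$.} We find $\alpha,\beta>0$ with $\alpha+\beta=\delta$ such that
\begin{equation}\label{eq:split}
\beta X+\frac1\alpha\le\sigma_A,\qquad\alpha Y+\frac1\beta\le\sigma_R .
\end{equation}
By \eqref{eq:total}, either $\sigma_A\ge\delta X$ or $\sigma_R\ge\delta Y$. The problem is unchanged if $(X,\sigma_A,\alpha)$ and $(Y,\sigma_R,\beta)$ are exchanged, so assume $\sigma_R\ge\delta Y$. Let $\tau=\min\{1,\sigma_A/(\delta X)\}$, with $\tau=1$ if $X=0$. Set $\beta=\delta\tau/2$ and $\alpha=\delta(1-\tau/2)$. Then $\beta X\le\sigma_A/2$ and $1/\alpha\le2/\delta\le\sigma_A/2$, which gives the first inequality.

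For the second, we have
\[
\sigma_R\ge\delta Y+\sigma_A\frac{1-\tau}\tau .
\]
This is our assumption if $\tau=1$, and it follows from \eqref{eq:total} if $\tau<1$. Average it with $\sigma_R\ge5/\delta$, using weights $1-\tau/2$ and $\tau/2$. Since $\sigma_A\ge5/\delta$, we obtain
\[
\sigma_R\ge\alpha Y+\frac5{\delta\tau}\Big(1-\frac32\tau+\tau^2\Big)
\ge\alpha Y+\frac5{\delta\tau}\cdot\frac7{16}
\ge\alpha Y+\frac2{\delta\tau}=\alpha Y+\frac1\beta .
\]

\emph{Step 2: the rule.} Take two gates from Lemma~\ref{lem:gate}. The \emph{acceptance gate} has $\gamma=1-\alpha$ and $p_i=A_i/\bar r$. The \emph{rejection gate} has $\gamma=1-\beta$ and $p_i=R_i/\bar r$. Both are driven by one sequence of marks $\xi_i\in\{+,-,0\}$. A mark $+$ is a hit for the acceptance gate, and a mark $-$ is a hit for the rejection gate.

In the \emph{reference process}, the marks are independent, and $\xi_i$ equals $+$, $-$ and $0$ with probabilities $A_i/\bar r$, $R_i/\bar r$ and $1-r_i/\bar r$. Let $o_i$ be the probability that both gates are open at step $i$ of this process. By Lemma~\ref{lem:gate}(a) and the union bound, $o_i\ge1-\alpha-\beta=\bar r$. The thresholds, the biases and the numbers $o_i$ are fixed before any action is taken.

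Given an action profile $a$, the principal does the following for $i=1,\dots,n$, using fresh randomness for each draw.
\begin{enumerate}
\item She determines whether each gate is open.
\item With probability $r_i/\bar r$ she declares agent $i$ \emph{eligible}. Otherwise she sets $\xi_i=0$.
\item If $i$ is eligible and both gates are open, she examines $i$ with probability $\bar r/o_i$. In no other case is $i$ examined.
\item An examined agent is accepted, with $\xi_i=+$, with probability $y_{a_i}(s^i)/r_i$. Otherwise she is rejected, with $\xi_i=-$.
\item For an eligible agent who is not examined, the principal draws a dummy mark, equal to $+$ with probability $A_i/r_i$ and to $-$ otherwise. This mark neither accepts nor rejects the agent.
\item Each gate updates its counter using $\xi_i$.
\end{enumerate}
At the end, every accepted agent gets a prize. The remaining prizes go to a uniformly random subset of the unexamined agents.

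\emph{Step 3: the quota.} Both gates are open at an examination. So every acceptance raises the acceptance counter, and every rejection raises the rejection counter. Note that $1-\alpha=\bar r+\beta$ and $1-\beta=\bar r+\alpha$. By Lemma~\ref{lem:gate}(b) and \eqref{eq:split}, for every $a$ and all outcomes of the draws,
\begin{align*}
\#\text{accepted}&\le(1-\alpha)X+\frac1\alpha=\sum_iA_i+\beta X+\frac1\alpha\le m,\\
\#\text{rejected}&\le(1-\beta)Y+\frac1\beta=\sum_iR_i+\alpha Y+\frac1\beta\le n-m .
\end{align*}
The number of remaining prizes is therefore between zero and the number of unexamined agents. The procedure always selects exactly $m$ agents, and its selection probabilities $q(a)$ satisfy Assumption~\ref{ass:quota}.

\emph{Step 4: incentives.} The procedure reads $a_i$ only if it examines $i$. If $r_i=0$, then $i$ is never examined and every $y_a(s^i)$ is zero, so Lemma~\ref{lem:cutoff}(i) applies directly. Let $r_i>0$. The probability $e_i$ of examining $i$ depends only on $a_1,\dots,a_{i-1}$. The probability $g_i$ that $i$ is unexamined and wins the final lottery depends only on $a_{-i}$. Thus
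\begin{equation}\label{eq:triangular}
q_i(a)=g_i(a_{-i})+e_i(a_1,\dots,a_{i-1})\,\frac{y_{a_i}(s^i)}{r_i}.
\end{equation}

Suppose each agent $j<i$ plays $a_{s^j}$. Her action is independent of everything determined before it is read. If examined, she therefore receives the mark $+$ with conditional probability $\E[y_{a_j}(s^j)]/r_j=A_j/r_j$, just as a dummy mark does. Conditional on all earlier steps and on the state of the gates at step $j$, the mark $\xi_j$ thus has its reference distribution. By induction, both gates are open at step $i$ with probability $o_i$. Hence
\[
\E\,e_i=\frac{r_i}{\bar r}\cdot o_i\cdot\frac{\bar r}{o_i}=r_i .
\]
By \eqref{eq:triangular}, agent $i$ wins with probability $\E g_i+y_{a_i}(s^i)$ if she chooses $a_i$. Later agents affect only the constant $\E g_i$. By Lemma~\ref{lem:cutoff}(i), $a_{s^i}(\theta)$ is her unique best response for all but finitely many $\theta$. This proves (ii).

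\medskip\noindent{\bf Part (iii).}
Let $K=1$, and let $T=\sum_ia_i$ be the number of high-effort agents. Since $|T-m|\le\sum_i|a_i-q_i(a)|$, Lemma~\ref{lem:cutoff}(ii) shows that in any equilibrium
\begin{equation}\label{eq:mismatch}
\E|T-m|\le\sum_i\Big[F(s^i)(1-r_i-x_i)+(1-F(s^i))\,x_i\Big],\qquad0\le x_i\le1-r_i .
\end{equation}
Fix $0<\kappa<1/\pi$. Take $n$ even, $m=n/2$, $\delta=\sqrt{2\kappa/n}$, $F(\theta)=\theta$, $c(\theta)=2(1-\delta)\theta$ and $s^i=1/2$ for all $i$. Every stake is $1-\delta$, and both budgets have slack $n\delta/2=\kappa/\delta$.

If the profile were feasible, \eqref{eq:mismatch} would give
\[
b_n:=\E\big|\mathrm{Bin}(n,\tfrac12)-\tfrac n2\big|\le\frac{n\delta}2=\sqrt{\frac{\kappa n}2}.
\]
But $b_n=\frac n2\binom n{n/2}2^{-n}\sim\sqrt{n/(2\pi)}$ by Stirling's formula. So the profile is infeasible for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:symmetric}}\label{app:symmetric}

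\begin{proof}
{\bf Preliminaries.} Let $p\in(0,1)$ and $T\sim\mathrm{Bin}(n,p)$, and put $v_0=0$ and $v_n=m$. By symmetry, the winning probabilities after high and low effort are $\E v_T/(np)$ and $(m-\E v_T)/(n(1-p))$. Their difference is $\E[v_T-\rho T]/(np(1-p))$, in which the terms $T=0$ and $T=n$ vanish. Therefore
\begin{gather*}
D_v(p)=\sum_{k=1}^{n-1}d_k(v)B_k(p),\qquad\text{where}\\
d_k(v)=\frac{(n-1)(v_k-\rho k)}{k(n-k)},\qquad B_k(p)=\binom{n-2}{k-1}p^{k-1}(1-p)^{n-1-k}.
\end{gather*}
By continuity the formula holds on $[0,1]$. The $B_k$ are nonnegative and sum to one, so $\phi$ is nondecreasing in $v$. Since $\underline v_k<\rho k<\bar v_k$, every $d_k(\underline v)$ is negative and $\phi(\cdot,\underline v)<0$. For the standard contest,
\begin{equation}\label{eq:standard}
d_k(\bar v)=\frac{(n-1)(1-\rho)}{n-k}\ \text{ if }k\le m,\qquad d_k(\bar v)=\frac{(n-1)\rho}k\ \text{ if }k\ge m .
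\end{equation}

We use two facts.
\begin{enumerate}[label=(\Alph*)]
\item If $\phi(s',v)\le0$, then $\cE(v)$ meets $[0,s']$. If $\phi(s',v)\ge0$, then $\cE(v)$ meets $[s',1]$.
\item Suppose that $z_k\ge0$ for $k<j$ and $z_k\le0$ for $k>j$, where $1\le j\le n-1$. If $\sum_kz_kB_k$ vanishes at $p\in(0,1)$, then it is nonnegative on $[0,p]$ and nonpositive on $[p,1]$.
\end{enumerate}
For (A), either the endpoint $0$ (respectively $1$) is an equilibrium, or the intermediate value theorem gives a zero of $\phi$ in the interval. For (B), $B_k(p')/B_j(p')$ is a positive multiple of $(p'/(1-p'))^{k-j}$. So $\sum_kz_kB_k/B_j$ is nonincreasing on $(0,1)$, and the endpoints follow by continuity.

Let $s\in\cS\cap(0,1)$. The function $t\mapsto\phi(s,v(t))$ is continuous and strictly increasing. It is negative at $t=0$. It is nonnegative at $t=n-1$, because $\phi(s,v)=0$ for some $v\le\bar v$. So $t(s)$ exists, is unique and is positive.

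\medskip\noindent{\bf Part (i).}
Let $s\in\cE(v)$. We claim that $s\in\cE(v^s)$ and
\begin{equation}\label{eq:compare}
\phi(s',v^s)\ge\phi(s',v)\ \text{ for }s'<s,\qquad\phi(s',v^s)\le\phi(s',v)\ \text{ for }s'>s .
\end{equation}
If $s$ is $0$ or $1$, then $v^s$ is $\underline v$ or $\bar v$ respectively, and the claim follows from monotonicity in $v$. Otherwise let $j=\lceil t(s)\rceil$. Then $v^s_k=\bar v_k\ge v_k$ for $k<j$, and $v^s_k=\underline v_k\le v_k$ for $k>j$. Both $D_{v^s}$ and $D_v$ equal $c(s)$ at $F(s)$. Fact (B) with $z_k=d_k(v^s)-d_k(v)$ gives \eqref{eq:compare}.

Now let $s'\in\cE(v^s)$. If $s'<s$, then $\phi(s',v)\le\phi(s',v^s)\le0$. By (A), $\min\cE(v)\le s'<s\le\max\cE(v)$. The case $s'>s$ is analogous.

\medskip\noindent{\bf Part (ii).}
If $\cE(v)=\{s\}$ for some $v$, then $\cE(v^s)=\{s\}$ by (i). If $\cE(v^s)=\{s\}$, then \eqref{eq:sign} holds by (A). If \eqref{eq:sign} holds, no $s'\ne s$ satisfies the equilibrium conditions under $v^s$.

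\medskip\noindent{\bf Part (iii).}
Condition \eqref{eq:sign} always holds at $s=0$, because $\phi(\cdot,\underline v)<0$. Let $s>0$ and $c(s)\le1-\rho$. By \eqref{eq:standard}, $d_k(\bar v)\ge1-\rho$ for $k\le m$, and $d_k(\bar v)$ is decreasing for $k\ge m$. Hence $\{k:d_k(\bar v)\ge c(s)\}=\{1,\dots,j_1\}$ for some $j_1$.

If $s<1$, put $z_k=d_k(v^s)-c(s)$ and $j=\min\{j_1,\lceil t(s)\rceil\}$. For $k<j$ we have $z_k=d_k(\bar v)-c(s)\ge0$. For $k>j$ we have $z_k<0$, since either $d_k(v^s)\le d_k(\bar v)<c(s)$ or $d_k(v^s)=d_k(\underline v)<0$. By (B),
\begin{align*}
D_{v^s}(F(s'))&\ge c(s)>c(s')\quad\text{for }s'<s,\\
D_{v^s}(F(s'))&\le c(s)<c(s')\quad\text{for }s'>s.
\end{align*}
This is \eqref{eq:sign}. If $s=1$, feasibility gives $d_{n-1}(\bar v)=D_{\bar v}(1)\ge c(1)$. Then $j_1=n-1$ and $D_{\bar v}\ge c(1)$ everywhere, which again gives \eqref{eq:sign}.

Next, suppose some $s'<s$ is not in $\cS$. As $\phi(s',\underline v)<0$ and $\phi(s',\cdot)$ has no zero on the convex set of admissible vectors, we have $\phi(s',v^s)<0$. So \eqref{eq:sign} fails. Finally, if $c(0)\ge1-\rho$, then $\phi(0,v^s)\le d_1(\bar v)-c(0)=1-\rho-c(0)\le0$. So \eqref{eq:sign} fails for every $s>0$.
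\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}

\begin{proof}
{\bf Part (i).} Clearly $W^D\le W$. By Theorem~\ref{thm:feasible}(i), the empirical distribution of a feasible profile is admissible in \eqref{eq:program} with $\delta=0$. Proposition~\ref{prop:payoff} then gives $W\le V_0$.

If $\delta\ell\le7$, the pure lottery, which has payoff zero, meets the lower bound. Otherwise, by Lemma~\ref{lem:cav}, let $V_\delta$ be attained by weights $w$ and $1-w$ on $s$ and $s'$. We may assume $u(s),u(s')\ge0$, since a vector with negative payoff can be replaced by zero. Put $\kappa=1-5/(\delta\ell)$. Assign $s$ to $\lfloor\kappa wn\rfloor$ agents, $s'$ to $\lfloor\kappa(1-w)n\rfloor$ agents, and zero to the rest. Then
\[
\sum_iA(s^i)\le\kappa m\le m-\frac5\delta,\qquad\sum_iR(s^i)\le\kappa(n-m)\le n-m-\frac5\delta .
\]
By Theorem~\ref{thm:feasible}(ii), the profile is dominance implementable. Its payoff is at least $\kappa V_\delta-(u(s)+u(s'))/n$.

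Since $A(s),R(s)\le1$, the distribution with weight $\ell/n$ on $s$ and the rest on zero is admissible. Hence $u(s)/n\le V_\delta/\ell$, and likewise for $s'$. The payoff is thus at least $(\kappa-2/\ell)V_\delta\ge(1-7/(\delta\ell))V_\delta$.

\medskip\noindent{\bf Part (ii).}
We have $W\le V_0\le u(s^\star)$. If $s^\star=0$, use the pure lottery. Otherwise the hypothesis is \eqref{eq:sufficient} for the common profile, with $\delta=1-r(s^\star)\in(0,1)$.

\medskip\noindent{\bf Part (iii).}
Put $\rho_0=\min\{\rho,1-\rho\}$, so that $\ell=\rho_0n$. If $V_\delta=V_0$ for some $\delta>0$, the rate $O(1/n)$ follows from (i). If $\sum_kc_k(1)<1$, then $\Sigma_\delta=\Sigma$ for $\delta=1-\sum_kc_k(1)$, so this case applies.

In general, let $\nu$ attain $V_0$ with at most two support points. Take $\epsilon>0$ smaller than every positive coordinate of these points, and lower each positive coordinate by $\epsilon$. The new vectors lie in $\Sigma$. Every positive stake falls strictly, so they lie in $\Sigma_{\delta(\epsilon)}$ for some $\delta(\epsilon)\in(0,1)$. No positive coordinate reaches zero. Hence $u$, $A$ and $R$ change by at most some $\omega(\epsilon)$, with $\omega(\epsilon)\to0$ as $\epsilon\to0$.

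Multiply the weights by $\chi=\rho_0/(\rho_0+\omega(\epsilon))$, and put the remaining weight on zero. Both budgets in \eqref{eq:program} then hold, so $V_{\delta(\epsilon)}\ge\chi\,(V_0-\omega(\epsilon))$. Together with (i) and $V_{\delta(\epsilon)}\le V_0$, this yields
\[
V_0-W^D\le\Big(1+\frac{V_0}{\rho_0}\Big)\omega(\epsilon)+\frac{7V_0}{\delta(\epsilon)\rho_0n}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves convergence. Under the Lipschitz conditions, $\omega(\epsilon)=O(\epsilon)$, and $\delta(\epsilon)$ can be taken proportional to $\epsilon$. The choice $\epsilon=n^{-1/2}$ gives the stated rate.

\medskip\noindent{\bf Part (iv).}
Let $K=1$, $F(\theta)=\theta$, $c(\theta)=2\theta$ and $\rho=\lambda=1/2$. Then $\Sigma_0=[0,1/2]$ and $u(s)=s^2(7/2-4s)$. On $\Sigma_0$,
\[
\frac38-u(s)=\Big(\frac12-s\Big)\Big(\frac34+\frac32s-4s^2\Big)\ge\frac12\Big(\frac12-s\Big).
\]
Since $A(1/2)=R(1/2)=1/2$, we get $V_0=u(1/2)=3/8$.

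Take a feasible profile and let $\Delta=\sum_i(1/2-s^i)$. Its payoff is at most $V_0-\Delta/(2n)$. The $i$th term in \eqref{eq:mismatch} is at most $1-r_i=1-2s^i$, so $\E|T-m|\le2\Delta$. The number $T'$ of agents with $\theta_i<1/2$ has distribution $\mathrm{Bin}(n,1/2)$, and $\E|T'-T|=\Delta$. Hence $b_n=\E|T'-m|\le3\Delta$. It follows that $V_0-W\ge b_n/(6n)$, and $b_n\sim\sqrt{n/(2\pi)}$ completes the proof.
\end{proof}

\end{document}
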